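# Faster Secure Distributed Matrix Multiplication, with Matching Lower Bounds for Block Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wants $N$ honest but curious servers to multiply two $n\times n$ matrices over a finite field, so that no $T$ of the servers learn anything about the matrices. How fast can this be done when encoding, communication, the servers' parallel work and decoding are all counted?

D'Oliveira, El Rouayheb, Heinlein and Karpuk obtained the time exponent $4-\frac{6}{\omega+1}$ for constant $T$, where $\omega$ is the exponent of matrix multiplication. We achieve every exponent above $\frac{\omega^2}{2\omega-2}$ with polynomially many servers, of which any fixed fraction below one half may collude. With $\omega\le 9/4$, the bound drops from $28/13\approx2.154$ to $81/40=2.025$.

We also show that this exponent is optimal among block schemes, that is, algebraic schemes whose servers return products of uploaded matrices. For block schemes with linear encoding, we determine the optimal time for every $N$ and $T$, up to an arbitrarily small power of $n$. Finally, we determine the optimal exponent of block schemes for rectangular matrices when the number of servers is unrestricted.

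## I. Introduction

In secure distributed matrix multiplication (SDMM) [2], a user holds matrices $A$ and $B$ and enlists $N$ servers to obtain $AB$. The servers follow the protocol and exchange messages only with the user. Up to $T$ of them may pool what they receive, and this must reveal nothing about $A$ or $B$.

Since the user could multiply the matrices alone, a scheme has to save time to be useful. D'Oliveira, El Rouayheb, Heinlein and Karpuk [1] proved that this is possible. For $n\times n$ matrices, constant $T$, and a multiplication algorithm of exponent $w$, they showed that GASP codes [3] have total time exponent $4-\frac6{w+1}$. Cartor et al. [4] allowed a fixed fraction of the servers to collude. They obtained $5-\frac{12}{w+2}$, and recovered $4-\frac6{w+1}$ when the user may precompute products of random matrices for free. To our knowledge, these are the best bounds stated for the problem.

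In this paper we lower both exponents to
$$\tau(w)=\frac{w^2}{2w-2}=2+\frac{(w-2)^2}{2(w-1)} .$$
The excess over $2$ is now quadratic in $w-2$ rather than linear. For $2<w\le3$ it is at most half of the excess in [1]. Table I compares the bounds.

| Scheme | Colluding servers | $w=3$ | $w=\log_27$ | $w\to9/4$ |
|---|---|---|---|---|
| [1] | constant number | 2.5 | 2.425 | 2.154 |
| [4] | fraction below $1/2$ | 2.6 | 2.504 | 2.177 |
| [4], with precomputation | fraction below $1$ | 2.5 | 2.425 | 2.154 |
| Corollary 1 | fraction below $1/2$ | **2.25** | **2.181** | **2.025** |
| Corollary 1, with precomputation | fraction below $1$ | **2.25** | **2.181** | **2.025** |

*Table I: Total time exponents, rounded up.*

### A. Related Work

Most work on SDMM minimizes the communication or the number of servers, e.g. [2], [3], [10]. The code we use comes from this literature. It is the secure entangled polynomial code of Yu and Avestimehr [5], which combines a bilinear algorithm with Lagrange coding [6], a form of packed secret sharing [7]. That fast polynomial arithmetic applies to such codes is also noted in [5]. The idea of subtracting precomputed products of masks is from [9] and [4]. Our contribution is the analysis of the total time, together with the lower bounds.

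Without security, assigning the subproblems of a recursive algorithm to different processors is standard [11], [13]. Communication lower bounds are known for parallel executions of particular algorithms [12]. Our lower bounds restrict the servers' tasks but do not fix the algorithm. They use Strassen's truncation argument [16] and his asymptotic spectrum [18]. They also use an idea from multiplicative secret sharing, in which each factor is hidden from a different coalition [15].

The bound $\omega\le9/4$ is due to OpenAI [19], and its rectangular extension to Uznański [20]. We use the versions for arbitrary fields in [21]. The preprint [23] claims $\omega=2$; we have not verified it and do not use it. If $\omega=2$, the old and new limiting exponents both equal $2$, and our improvement remains for each fixed algorithm with $2<w\le3$.

### B. Main Contributions

- In Sections III and IV, we show that a bilinear algorithm of exponent $w$ gives total time $\mathcal O(n^{\tau(w)}\log^3n)$ with $\lceil n^{w-\tau(w)}\rceil$ servers. Any fixed fraction of them below $1/2$ may collude, or below $1$ with precomputation.

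- In Section V, we show that every block scheme takes time at least $n^{\tau(\omega)}/4$. This holds even with many rounds, nonlinear encoding, precomputation and no security. For linear block schemes, we give matching bounds for all $N$ and $T$. Optimality among schemes with arbitrary server tasks remains open.

- In Section VI, we find the optimal exponent of block schemes for every matrix shape when the number of servers is unrestricted. In particular, an $n\times n^{17/18}$ matrix and an $n^{17/18}\times n$ matrix can be multiplied securely in time $\mathcal O(n^{2+\eta})$ for every $\eta>0$. This nearly matches the size of the output.

## II. Notation

We fix a prime $p$ and let $A\in\mathbb F_p^{r\times s}$ and $B\in\mathbb F_p^{s\times t}$. A scheme may work in an extension $\mathbb F_q$. We charge one unit for each arithmetic operation, random element and transmitted symbol of $\mathbb F_q$. To obtain time in the sense of [1], multiply by the cost $\mathcal Z_q$ of a field operation, which is polylogarithmic in $q$. Our choices of parameters have $q=n^{\mathcal O(1)}$, so this affects no exponent. Throughout, $n\ge2$, and implied constants never depend on $n$, $N$ or $T$.

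**Definition 1.** In an *algebraic scheme*, the user and the servers run division-free straight-line programs with constants from $\mathbb F_q$. The user's inputs are $A$, $B$ and a vector $z$ of independent uniform masks. A server's inputs are the symbols that the user sends it. There may be any number of rounds. The user's output must equal $AB$ as a polynomial in $(A,B,z)$.

Let $U$ be the number of the user's operations, and let $S$ be the largest number of operations of a server. Let $m_i$ be the number of symbols exchanged with server $i$, and put $C=\sum_im_i$. The *total time* is $\mathcal T=U+C+S$. In a scheme *with precomputation*, the user's operations involving only $z$ are not counted in $U$.

**Definition 2.** An algebraic scheme is

- *$T$-secure* if, for every set of at most $T$ servers, the distribution of what they receive does not depend on $(A,B)$;
- *linear* if every uploaded symbol is a linear form in $(A,B,z)$;
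- a *block scheme* if each server computes a map of the form
$$(X_1,Y_1,\dots,X_j,Y_j)\mapsto(X_1Y_1,\dots,X_jY_j).$$
Here the number and shapes of the matrices are arbitrary and may differ between servers. Each factor is uploaded in full and each product is downloaded in full.

The polynomial codes in [1]–[5] are linear block schemes. So is local computation, in which nothing is sent. We define the *gap* by
$$G=\begin{cases}N-2T&\text{without precomputation,}\\ N-T&\text{with precomputation.}\end{cases}$$

We write $\langle r,s,t\rangle$ for the bilinear map that multiplies an $r\times s$ matrix by an $s\times t$ matrix. A *bilinear algorithm* of length $\rho$ for $\langle k_1,k_2,k_3\rangle$ forms $\rho$ products, each of a linear form in the first matrix and a linear form in the second. It then expresses every output entry as a linear combination of these products. Such an algorithm remains valid when the entries are matrix blocks, and it necessarily has $\rho\ge\max\{k_1k_2,k_2k_3,k_1k_3\}$.

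An algorithm for $\langle k,k,k\rangle$ has *exponent* $w=\log_k\rho$, and we always take $2<w\le3$. Used recursively, it multiplies $n\times n$ matrices in $\mathcal O(n^w)$ operations. The infimum of these exponents is $\omega$. More generally, for $a,b,c\ge0$, we let $\omega(a,b,c)$ be the infimum of all $x$ such that $\langle\lceil n^a\rceil,\lceil n^b\rceil,\lceil n^c\rceil\rangle$ has algorithms of length $\mathcal O(n^x)$. These numbers do not change under field extension [18].

For numerical values we use [21, Theorems 1.1 and 1.2]: over every field,
$$\omega\le 9/4,\qquad \omega(a,c,a)=2a\quad\text{for }0\le c\le a/2. \tag{1}$$

## III. Polynomial Codes from Recursive Algorithms

In the analysis of [1], the user spends time of order $n^2$ for each server. In this section we bring the user's time within a polylogarithmic factor of the number of symbols transmitted.

### A. An Example

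Let $T=1$ and let the servers use the standard algorithm. Cut two $n\times n$ matrices into $k\times k$ grids of blocks, so that $AB$ is assembled from $k^3$ block products. Give each product $XY$ to three servers of its own, using Shamir's sharing [8]. They receive $(X+\alpha_iR,\;Y+\alpha_iR')$, where $R,R'$ are fresh uniform matrices and $\alpha_1,\alpha_2,\alpha_3$ are distinct and nonzero. Their three products determine a quadratic polynomial with constant term $XY$.

The user spends $\mathcal O(k^3(n/k)^2)=\mathcal O(kn^2)$, and each server spends $\mathcal O((n/k)^3)$. For $k=n^{1/4}$ the total time is $\mathcal O(n^{2.25})$, compared with $\mathcal O(n^{2.5})$ in [1].

For general $T$, this method needs $2T+1$ servers for each block product. The scheme below uses one set of masks for all the products. It also replaces the $k^3$ products by those of a fast algorithm.

### B. The Scheme

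Fix a bilinear algorithm of length $\rho\ge2$ for $\langle k_1,k_2,k_3\rangle$. Choose a depth $L\ge0$ and a security parameter $T\ge1$, and put
$$K=\rho^L,\qquad r'=\lceil r/k_1^L\rceil,\qquad s'=\lceil s/k_2^L\rceil,\qquad t'=\lceil t/k_3^L\rceil .$$
Pad $A$ and $B$ with zeros and apply the algorithm recursively for $L$ levels. This yields matrices $A_1,\dots,A_K$ of size $r'\times s'$, linear in $A$, and $B_1,\dots,B_K$ of size $s'\times t'$, linear in $B$. The product $AB$ is a linear function of $A_1B_1,\dots,A_KB_K$.

We use $N=2K+2T-1$ servers, or $N=2K+T-1$ with precomputation. In both cases $G=2K-1$. Let $q$ be the least power of $p$ with $q\ge N+K$. Choose distinct $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K\in\mathbb F_q$, and put $Z(x)=\prod_{j=1}^K(x-\beta_j)$.

Let $f_0$ and $g_0$ be the matrix polynomials of degree less than $K$ with $f_0(\beta_j)=A_j$ and $g_0(\beta_j)=B_j$. The user draws independent uniform matrix polynomials $R$ and $R'$ of degree less than $T$ and sets
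$$f=f_0+ZR,\qquad g=g_0+ZR',\qquad h=fg .$$
Server $i$ receives $f(\alpha_i)$ and $g(\alpha_i)$, and returns their product $h(\alpha_i)$.

**Proposition 1** (cf. [5, Theorem 1]). *This is a $T$-secure linear block scheme for computing $AB$.*

*Proof.* The uploads are linear in $A$, $B$ and the masks, and each server computes one matrix product.

Let $I$ be a set of at most $T$ servers. The matrices $R(\alpha_i)$ and $R'(\alpha_i)$ for $i\in I$ are independent and uniform, because a Vandermonde matrix with distinct nodes has full rank. Since $Z(\alpha_i)\neq0$, the messages to $I$ are uniform for every $(A,B)$.

Without precomputation, $\deg h\le 2K+2T-2=N-1$. The user interpolates $h$ and obtains $h(\beta_j)=A_jB_j$ for every $j$.

With precomputation, the user already knows each $Z(\alpha_i)^2R(\alpha_i)R'(\alpha_i)$. Subtracting these from the answers gives $N$ values of
$$h-Z^2RR'=f_0g_0+Z(f_0R'+Rg_0).$$
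This polynomial has degree at most $2K+T-2=N-1$, and its value at $\beta_j$ is again $A_jB_j$. ∎

### C. The Computational Complexity of the Scheme

| Operation | Time |
|---|---|
| User encoding | $\mathcal O(N(r's'+s't')\log^3N)$ |
| Upload | $N(r's'+s't')$ |
| Each server | one product $\langle r',s',t'\rangle$ |
| Download | $Nr't'$ |
| User decoding | $\mathcal O(Nr't'\log^3N)$ |

*Table II: Costs of the scheme. The constants depend only on the bilinear algorithm.*

**Theorem 1.** *The scheme can be run within the bounds of Table II.*

*Proof.* The communication and the servers' tasks are given by the construction. For the rest we use fast polynomial arithmetic [24, Chapters 8 and 10]. Over any field, polynomials of degree less than $N$ can be multiplied, evaluated at $N$ points, and interpolated from $N$ points in $\mathcal O(N\log^3N)$ operations. The only divisions are by constants determined by the points.

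1) *User encoding.* We compute the $A_j$ one recursion level at a time, as in Yates's algorithm [14]. After $l$ levels there are $\rho^l$ matrices, each consisting of $(k_1k_2)^{L-l}$ blocks of size $r'\times s'$. Since $k_1k_2\le\rho$, every level has at most $K$ blocks. Each block is a linear combination of at most $k_1k_2$ blocks of the previous level. All levels together therefore cost $\mathcal O(LKr's')$, and $LK\le N\log_2N$.

For each of the $r's'$ entry positions, the user then interpolates $f_0$, draws $R$, forms $f$, and evaluates it at $\alpha_1,\dots,\alpha_N$. This costs $\mathcal O(N\log^3N)$ per position. The matrix $B$ is treated in the same way.

2) *User decoding.* For each of the $r't'$ entry positions, the user subtracts any precomputed values, interpolates, and evaluates at $\beta_1,\dots,\beta_K$. This costs $\mathcal O(N\log^3N)$ per position. The user then goes back up the recursion. Since $k_1k_3\le\rho$, every level has at most $K$ blocks of size $r'\times t'$. Each is a combination of at most $\rho$ blocks of the level below, so this step costs $\mathcal O(LKr't')$. ∎

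## IV. Choosing the Parameters

We now take $r=s=t=n$. We fix one bilinear algorithm for $\langle k,k,k\rangle$, of length $\rho=k^w$, and use it both in the code and at the servers. The statements of this section hold with or without precomputation, for the corresponding gap $G$.

**Proposition 2.** *Let $1\le T\le n^w$, and let $\kappa$ be a real number with $1\le\kappa\le\min\{G,n^w\}$. There is a $T$-secure linear block scheme on at most $N$ servers with*
$$U+C=\mathcal O\!\left(\frac{(T+\kappa)\,n^2}{\kappa^{2/w}}\log^3n\right),\qquad S=\mathcal O\!\left(\frac{n^w}{\kappa}\right).$$

*Proof.* Let $K=\rho^L$ be the largest power of $\rho$ with $2K-1\le\kappa$. Then $\kappa/(2\rho)<K\le\kappa$. Since $2K-1\le G$, enough servers are available, and the scheme uses $\mathcal O(T+\kappa)=\mathcal O(n^w)$ of them. Moreover, $k^L=K^{1/w}\le n$, so the blocks have side
$$\lceil n/k^L\rceil\le 2n/K^{1/w}=\mathcal O(n/\kappa^{1/w}).$$
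The bounds now follow from Theorem 1. ∎

For $\kappa=n^{w\varepsilon}$ with $0\le\varepsilon\le1$, and $T\le\kappa\le G$, we obtain the trade-off in Table III.

| | User and communication | Each server |
|---|---|---|
| [1], constant $T$ | $2+2\varepsilon$ | $w-(w-1)\varepsilon$ |
| Proposition 2 | $2+(w-2)\varepsilon$ | $w-w\varepsilon$ |

*Table III: The trade-off between the time exponents.*

To state the result for arbitrary $N$ and $T\ge1$, define
$$\Phi_w=\max\left\{n^{\tau(w)},\ \frac{n^w}{G},\ \frac{n^2\,T}{\min\{T,G\}^{2/w}}\right\}$$
if $G\ge1$, and $\Phi_w=\infty$ otherwise.

**Theorem 2.** *For all $n$, $N$ and $T\ge1$, there is a $T$-secure linear block scheme on at most $N$ servers with total time*
$$\mathcal O\!\left(\min\{n^w,\Phi_w\}\log^3n\right).$$

*Proof.* If $\Phi_w\ge n^w$, the user computes $AB$ locally. Otherwise $G\ge1$ and $n^2T^{1-2/w}\le\Phi_w<n^w$, which gives $T<n^w$. We may therefore apply Proposition 2 with
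$$\kappa=\min\bigl\{G,\ \max\{T,\,n^{w-\tau(w)}\}\bigr\}.$$
Since $\kappa\ge\min\{G,n^{w-\tau(w)}\}$, we have $n^w/\kappa\le\Phi_w$. Since $\kappa\ge\min\{T,G\}$, we have $Tn^2\kappa^{-2/w}\le\Phi_w$. Finally, the identity $2+(w-\tau(w))(1-2/w)=\tau(w)$ gives
$$n^2\kappa^{1-2/w}\le\max\{n^2T^{1-2/w},\,n^{\tau(w)}\}\le\Phi_w .$$
These inequalities bound all the terms in Proposition 2. ∎

**Corollary 1.** *Fix $0<\delta<1/2$, or $0<\delta<1$ with precomputation. Let $N=\lceil n^{w-\tau(w)}\rceil$ and $1\le T\le\delta N$. Then two $n\times n$ matrices can be multiplied $T$-securely in total time*
$$\mathcal O\!\left(n^{\frac{w^2}{2w-2}}\log^3n\right).$$
*For every $\eta>0$, a suitable bilinear algorithm gives total time $\mathcal O(n^{\tau(\omega)+\eta})$, and hence $\mathcal O(n^{81/40+\eta})$.*

*Proof.* We have $G=\Omega(N)$, so the second term of $\Phi_w$ is $\mathcal O(n^{\tau(w)})$. The third term is
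$$n^2\max\{T^{1-2/w},\,T/G^{2/w}\}=\mathcal O(n^2N^{1-2/w})=\mathcal O(n^{\tau(w)}).$$
For the last claim, take $w$ close to $\omega$. The function $\tau$ is continuous and increasing on $[2,3]$, so (1) gives $\tau(\omega)\le\tau(9/4)=81/40$. ∎

Since $w>\tau(w)$, the number of servers grows with $n$. The corollary thus includes the setting of [1], where $T$ is constant.

## V. Lower Bounds

In this section we show that Theorem 2 is essentially optimal for linear block schemes. We first extract a bilinear identity from an arbitrary algebraic scheme. We then bound how much one server can contribute to it.

### A. The Asymptotic Spectrum

We regard tensors as bilinear maps over $\overline{\mathbb F}_p$. We write $D\le D'$ if $D$ is obtained from $D'$ by applying linear maps to its two arguments and to its output. The tensor $\langle m\rangle$ consists of $m$ independent scalar multiplications. The rank $\operatorname{rk}D$ is the least $m$ with $D\le\langle m\rangle$, and the asymptotic rank is $\lim_j(\operatorname{rk}D^{\otimes j})^{1/j}$.

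We use the following results of Strassen [17], [18]; see [22] for a recent account. There is a set of nonnegative real functions $\phi$ on tensors, called *spectral points*, with these properties.

- **(S1)** Each $\phi$ is monotone under $\le$, is additive on direct sums, and satisfies $\phi(\langle m\rangle)=m$. The maximum of $\phi(D)$ over all $\phi$ is the asymptotic rank of $D$.
- **(S2)** For each $\phi$ there is $\theta\in[0,1]^3$ with $\phi(\langle r,s,t\rangle)=r^{\theta_1}s^{\theta_2}t^{\theta_3}$ for all $r,s,t$. Its *excess* $e=\theta_1+\theta_2+\theta_3-2$ is nonnegative. All three permutations of $(1,1,0)$ occur as $\theta$.
- **(S3)** For $a,b,c\ge0$, we have $\omega(a,b,c)=\max_\phi\,(a\theta_1+b\theta_2+c\theta_3)$.

In particular, $\phi(D)\le\operatorname{rk}D$ and $\operatorname{rk}\langle m,m,m\rangle\ge m^\omega$.

### B. From Schemes to Tensors

Consider an algebraic scheme. Let $P_i$ be the polynomial map from all symbols that server $i$ receives to all symbols that it sends. Let $c_i$ be the vector it receives when $(A,B,z)=0$. Over the ring $\Lambda=\mathbb F_q[x,y]/(x^2,y^2)$ we have
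$$P_i(c_i+xv+yv'+xyv'')=P_i(c_i)+xJ_iv+yJ_iv'+xy\bigl(J_iv''+D_i(v,v')\bigr). \tag{2}$$
Here $J_i$ is the Jacobian of $P_i$ at $c_i$, and $D_i$ is the bilinear map given by its second derivatives at $c_i$.

**Lemma 1.** *In every algebraic scheme, $\operatorname{rk}D_i\le2S$ for all $i$, and*
$$\langle r,s,t\rangle\le\langle 2U\rangle\oplus\bigoplus_{i\in H}D_i \tag{3}$$
*holds with $H=\{1,\dots,N\}$. If the scheme is linear and $T$-secure, then (3) still holds after removing from $H$ any set of at most $2T$ servers, or at most $T$ servers with precomputation.*

*Proof.* Split the removed servers into sets $I$ and $I'$ of size at most $T$, with $I'=\emptyset$ in the case of precomputation.

Suppose $I\ne\emptyset$, so that the scheme is linear and $T$-secure. The messages to $I$ have the form $E(A,B)+Mz$, with $E$ and $M$ linear. Their distribution has support $E(A,B)+\operatorname{im}M$, and by security this coset does not depend on $(A,B)$. Hence $E(A,0)\in\operatorname{im}M$ for every matrix unit $A$. Choosing preimages and extending linearly gives a linear map $\zeta$ such that all messages to $I$ vanish on the input $(A,0,\zeta(A))$.

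In the same way, there is a linear map $\zeta'$ such that all messages to $I'$ vanish on $(0,B,\zeta'(B))$. We take $\zeta=0$ if $I=\emptyset$, and $\zeta'=0$ if $I'=\emptyset$.

Now run the scheme over $\Lambda$ on the input
$$\bigl(xA,\ yB,\ x\zeta(A)+y\zeta'(B)\bigr).$$
Every value computed has the form
$$c+x\,\ell(A)+y\,\ell'(B)+xy\,b(A,B),$$
where $c$ is constant, $\ell$ and $\ell'$ are linear, and $b$ is bilinear. For a product of two such values, the bilinear part is
$$c_1b_2+c_2b_1+\ell_1\ell_2'+\ell_2\ell_1'. \tag{4}$$

Let $v_i(A)$ and $v_i'(B)$ be the coefficients of $x$ and $y$ in the vector that server $i$ receives. Let $W$ be the span of the following bilinear forms:

- the products $\ell_1\ell_2'$ and $\ell_2\ell_1'$, for each multiplication counted in $U$;
- the coordinates of $D_i(v_i(A),v_i'(B))$, for each server $i$.

We claim that the bilinear part of every value held by the user lies in $W$. We argue by induction on the order in which the values are obtained. Inputs and constants have bilinear part zero. So do precomputed values, because in that case $\zeta'=0$ and the masks do not involve $y$. Additions and subtractions preserve the claim, and counted multiplications preserve it by (4). A symbol sent by a server depends only on symbols uploaded earlier, so it satisfies the claim by (2).

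The output is $xy\,AB$, so every entry of $AB$ lies in $W$. We have $v_i=0$ for $i\in I$ and $v'_i=0$ for $i\in I'$, so the removed servers contribute nothing to $W$. This proves (3).

Finally, run the program of server $i$ alone on $c_i+xv+yv'$. By (4) and the same induction, the coordinates of $D_i(v,v')$ lie in the span of at most $2S$ products of a linear form in $v$ and a linear form in $v'$. Hence $\operatorname{rk}D_i\le2S$. ∎

**Lemma 2.** *In a block scheme, every spectral point $\phi$ of excess $e$ satisfies*
$$\phi(D_i)\le 2m_i\,\min\bigl\{(2S)^{1/\omega},\ m_i^{1/2}\bigr\}^{e}.$$

*Proof.* The tensor $D_i$ is a direct sum with one summand for each product that server $i$ computes. For a product of shape $(r_0,s_0,t_0)$, the summand is
$$D:\ \bigl((X,Y),(X',Y')\bigr)\mapsto XY'+X'Y .$$
Setting $Y=0$ shows that $\langle r_0,s_0,t_0\rangle\le D$. Transposing the second term shows that $D\le\langle r_0,s_0,t_0\rangle\oplus\langle t_0,s_0,r_0\rangle$.

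Let $\nu_1\ge\nu_2\ge\nu_3$ be the numbers $r_0,s_0,t_0$ in sorted order. Then $\nu_3^2\le m_i$ and
$$\nu_3^\omega\le\operatorname{rk}\langle\nu_3,\nu_3,\nu_3\rangle\le\operatorname{rk}D_i\le2S .$$
By (S2), the value of $\phi$ on either $\langle r_0,s_0,t_0\rangle$ or $\langle t_0,s_0,r_0\rangle$ has the form
$$(\nu_1/\nu_3)^{\theta'}(\nu_2/\nu_3)^{\theta''}\nu_3^{2+e}$$
with $\theta',\theta''\in[0,1]$. Hence $\phi(D)\le2\nu_1\nu_2\nu_3^{e}$.

The number $\nu_1\nu_2$ is the size of one of the three matrices transmitted for this product. These numbers therefore sum to at most $m_i$ over all products of server $i$. Since $e\ge0$, the lemma follows from additivity and the two bounds on $\nu_3$. ∎

Apply $\phi$ to (3) with $H=\{1,\dots,N\}$, and use Lemma 2 together with $2^{e/\omega}\le2$. For every block scheme and every spectral point, we obtain
$$r^{\theta_1}s^{\theta_2}t^{\theta_3}\le 2U+4CS^{e/\omega}\le4\,\mathcal T^{\,1+e/\omega}. \tag{5}$$

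### C. The Optimal Total Time

**Theorem 3.** *Let $r=s=t=n$. The following hold with or without precomputation.*

1. *Every block scheme, secure or not, satisfies*
$$2U+4CS^{1-2/\omega}\ge n^\omega\qquad\text{and}\qquad\mathcal T\ge\tfrac14n^{\tau(\omega)}.$$
2. *Every $T$-secure linear block scheme on $N$ servers, with $T\ge1$, satisfies $\mathcal T\ge\frac14\min\{n^\omega,\Phi_\omega\}$.*

*Proof.* By (S3), there is a spectral point $\phi$ with $\theta_1+\theta_2+\theta_3=\omega$, so that $e=\omega-2$. For this point, (5) gives the first inequality of part 1, and also $n^\omega\le4\mathcal T^{2-2/\omega}$. Since $2-2/\omega\ge1$, the second inequality follows.

For part 2 we may assume $U<n^\omega/4$. If $G\le0$, Lemma 1 applies with $H=\emptyset$ and gives $n^\omega\le2U$, a contradiction. So $G\ge1$.

Let $H$ consist of $G$ servers with the smallest values of $m_i$. At least $T$ servers lie outside $H$, so $m_i\le C/T$ for every $i\in H$. Consequently,
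$$\sum_{i\in H}m_i\le\min\{C,\,GC/T\}=\min\{T,G\}\,\frac CT .$$
Lemma 1 and the assumption on $U$ give
$$\frac{n^\omega}{2}\le\sum_{i\in H}\phi(D_i). \tag{6}$$
Each term on the right is at most $2S$, so $S\ge n^\omega/(4G)$.

By Lemma 2, each term is also at most $2m_i^{\omega/2}\le2m_i(C/T)^{\omega/2-1}$. Hence
$$\frac{n^\omega}{2}\le2\min\{T,G\}\left(\frac CT\right)^{\omega/2},\qquad\text{and so}\qquad C\ge\frac14\cdot\frac{n^2\,T}{\min\{T,G\}^{2/\omega}} .$$
Together with part 1, these bounds give $\mathcal T\ge\Phi_\omega/4$. ∎

Part 1 also shows that our trade-off in Table III is optimal for block schemes as $w\to\omega$. Indeed, $S=\mathcal O(n^{\omega-\omega\varepsilon})$ forces $U+C=\Omega(n^{2+(\omega-2)\varepsilon})$.

**Corollary 2.** *Let $\mathcal T^*$ be the least total time of a $T$-secure linear block scheme for $n\times n$ matrices on $N$ servers. For every $\eta>0$, uniformly in $N$ and $T\ge1$,*
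$$\tfrac14\min\{n^\omega,\Phi_\omega\}\le\mathcal T^*=\mathcal O\bigl(n^\eta\min\{n^\omega,\Phi_\omega\}\bigr).$$

*Proof.* The lower bound is Theorem 3. If $\Phi_\omega\ge n^\omega$, local computation gives the upper bound. Otherwise $n^2T^{1-2/\omega}<n^\omega$, so $\omega>2$ and $T<n^\omega$. Comparing the three terms of $\Phi_w$ and $\Phi_\omega$, we get
$$\Phi_w/\Phi_\omega\le\max\{n^{\tau(w)-\tau(\omega)},\ n^{w-\omega},\ n^{2-2\omega/w}\}.$$
This is at most $n^{\eta/2}$ when $w$ is close enough to $\omega$, and Theorem 2 applies. ∎

**Remark.** The block assumption enters only through Lemma 2. Without it, Lemma 1 still gives $n^\omega\le2U+2NS$. So, as $w\to\omega$, the number of servers in Corollary 1 has the least exponent that any algebraic scheme of that speed can have.

Suppose also that every $m\times m\times m$ tensor has asymptotic rank at most $m^{\omega/2}$, the value attained by matrix multiplication. Then $\phi(D_i)\le\min\{2S,m_i^{\omega/2}\}$ for arbitrary servers. This implies the bound of Lemma 2 for $e=\omega-2$, and Theorem 3 then holds without the block assumption. An algebraic scheme with exponent below $\tau(\omega)$ would therefore show that some tensor is asymptotically harder than matrix multiplication of the same dimension. We do not know whether such a tensor exists.

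## VI. Rectangular Matrices

Fix $a,b,c>0$, and let $r=\lceil n^a\rceil$, $s=\lceil n^b\rceil$ and $t=\lceil n^c\rceil$. The number of servers is now unrestricted. We show that, whatever the shape of $A$ and $B$, it is optimal among block schemes to give the servers blocks of side $\mathcal O(n^d)$ for a single exponent $d$. Put $\mu=\min\{a,b,c\}$ and
$$u(d)=2d+\omega(a-d,\,b-d,\,c-d),\qquad \tau(a,b,c)=\min_{0\le d\le\mu}\max\{\omega d,\ u(d)\}.$$
The minimum exists because $u$ is continuous by (S3).

**Theorem 4.** *For every $0<\delta<1/2$ and $\eta>0$, there is a linear block scheme without precomputation that is secure against any $\delta$ fraction of its servers and has total time $\mathcal O(n^{\tau(a,b,c)+\eta})$. Conversely, every block scheme, even with precomputation and without security, has total time at least $\frac14n^{\tau(a,b,c)}$.*

*Proof.* For the upper bound, let $d$ attain the minimum, and put $\omega'=\omega(a-d,b-d,c-d)$. For a sufficiently large constant $k$, the map
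$$\langle\lceil k^{a-d}\rceil,\lceil k^{b-d}\rceil,\lceil k^{c-d}\rceil\rangle$$
has a bilinear algorithm of length $\rho$ with $2\le\rho\le k^{\omega'+\eta/2}$. Use it in Section III with $L=\lceil\log_kn\rceil$. Then $K=\mathcal O(n^{\omega'+\eta/2})$, and $r',s',t'$ are all $\mathcal O(n^d)$.

Take $T=\lceil2\delta K/(1-2\delta)\rceil$. Then $N=2K+2T-1=\mathcal O(K)$ and $\delta N\le T$. By Theorem 1,
$$U+C=\mathcal O(Kn^{2d}\log^3n)=\mathcal O(n^{u(d)+\eta}).$$
Each server needs $\mathcal O(n^{\omega d+\eta})$ operations, which proves the upper bound.

For the lower bound, it suffices to find $d\in[0,\mu]$ with $n^{\omega d}\le\mathcal T$ and $n^{u(d)}\le4\mathcal T$.

Suppose first that $\mathcal T\le n^{\omega\mu}$, and define $d$ by $\mathcal T=n^{\omega d}$. By (S3), some spectral point attains $\omega(a-d,b-d,c-d)$. For this point,
$$u(d)=a\theta_1+b\theta_2+c\theta_3-de .$$
Inequality (5) gives $n^{u(d)+de}\le4\,\mathcal T\,n^{de}$, as required.

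If $\mathcal T>n^{\omega\mu}$, take $d=\mu$. The standard algorithm gives $u(\mu)\le a+b+c-\mu$, so $n^{u(\mu)}\le\max\{rs,st,rt\}$. Applying (5) to the three permutations of $\theta=(1,1,0)$, which have $e=0$, shows that this maximum is at most $4\mathcal T$. ∎

**Corollary 3.** *Let $0<c\le17/18$, $0<\delta<1/2$ and $\eta>0$. An $n\times\lceil n^c\rceil$ matrix and a $\lceil n^c\rceil\times n$ matrix can be multiplied in total time $\mathcal O(n^{2+\eta})$, securely against any $\delta$ fraction of the servers used.*

*Proof.* Take $d=\min\{c,8/9\}$. By (1), $\omega d\le2$. Also $c-d\le(1-d)/2$, so (1) gives $u(d)=2d+2(1-d)=2$. Hence $\tau(1,c,1)\le2$, and Theorem 4 applies. ∎

The exponent $2$ here is optimal for schemes of any kind, since the user must write $n^2$ entries. For local computation, (1) gives this exponent only for $c\le1/2$.
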